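# Near-Optimal Strongly Convex Federated Learning When Participation Is Arbitrarily Correlated Across Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning (FL), edge nodes reach the server through cluster leaders, so they report and drop out together. We ask how many global aggregations (epochs) are then needed. We consider smooth, strongly convex losses with exact gradients in unrestricted dimension, where no node holds more than two thirds of the total smoothness. The reporting set is drawn independently in each epoch from an arbitrary known distribution. For every such distribution, we determine the optimal number of epochs at high accuracy up to a factor $O(\log 2\kappa)$, where $\kappa$ is the condition number. The answer is governed by how well a sum of vectors, one per node, can be estimated from $m$ epochs of reports. The upper bound comes from a multi-level accelerated method. The lower bound holds for all randomized protocols with unrestricted messages and any dimension-independent number of local steps. For balanced clusters whose leaders and members fail independently, the bounds match up to constants. For $K^2$ equally smooth nodes, with one random cluster reporting per epoch, alternating between two clusterings reduces the epochs per digit of accuracy from $\Theta(K+\sqrt{K\kappa})$ to $O(K+\sqrt\kappa\log K)$.

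**Index Terms**—Federated Learning, Hierarchical Aggregation, Correlated Participation, Re-clustering, Lower Bounds.

## I. INTRODUCTION

Edge networks hold their data on many small devices, and the link to the parameter server (PS) is often their scarcest resource. Wang et al. [1] therefore divide the nodes into $K$ clusters. A leader node collects the updates of each cluster, and one leader contacts the PS per epoch. To cope with slow or failed nodes, the clusters are rebuilt from time to time. The authors choose $K$ by minimizing an upper bound for one update rule, and they leave the choice of the re-clustering period open.

Behind both choices lies a more basic question: *how fast can any method train under a given cluster structure?* There are three difficulties. 1) The structure makes participation correlated, since a leader brings in or cuts off all of its members at once. 2) Accelerated methods for general participation are analyzed through the variance of a single epoch, and it is not known when this is optimal. 3) The standard lower bounds let one report from a suitable node reveal the next coordinate of a chain. They do not capture information that emerges only when many reports are combined.

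We answer the question, up to a logarithmic factor, when the reporting sets are independent and identically distributed (i.i.d.) over epochs. Within an epoch, any correlation is allowed. For smooth, strongly convex losses, our contributions are as follows.

1) We define the aggregation error $V(m)$ of a participation law and put $\rho(m)=\sqrt{V(m)/\mu}$, where $\mu$ is the strong convexity parameter. Let $\pi$ be the smallest reporting probability. After a start-up phase, our method needs $O(1/\pi+\sum_m\rho(m))$ epochs per digit of accuracy.

2) We prove that every protocol needs $\Omega(1/\pi+\sup_m(m+1)\rho(m))$ epochs per digit, at high accuracy and in high dimension, if no node dominates the smoothness. The two bounds differ by at most $O(\log2\kappa)$.

3) We evaluate the bounds for failing clusters and for periodic switching between two clusterings. We also show that the natural guess, based on how often each set of nodes is heard from, can be too small by a factor of order $\kappa^{1/4}$.

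## II. PRELIMINARIES

This section reviews earlier work, defines the model, and states the main theorem.

### A. Federated Learning with Partial Participation

With full participation, $\Theta(\sqrt\kappa\log(1/\varepsilon))$ rounds are optimal for span methods [2]. With one of $N$ nodes per round, the rate is $(N+\sqrt{N\kappa})\log(1/\varepsilon)$, with essentially matching lower bounds [3], [4]. Arbitrary or correlated availability is studied in [5]–[7], mainly to control the bias of particular update rules.

The closest upper bounds come from work on arbitrary sampling [8], [9]. Suppose one epoch gives an unbiased estimate with variance constant $\sigma^2$ (Definition 2 below). The Katyusha-type bound of [4], [9], with a full gradient granted every $1/\pi$ epochs, is then of order
$$1/\pi+\sqrt\kappa+\sigma/\sqrt{\mu\pi}\tag{1}$$
per digit. Table I shows that (1) can be polynomially suboptimal. We know of no earlier lower bound that is nearly tight for every law.

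| Participation | Bound (1) | Our upper bound | Our lower bound |
|---|---|---|---|
| One of $K$ fixed clusters | $K+\sqrt{K\kappa}$ | $K+\sqrt{K\kappa}$ | $K+\sqrt{K\kappa}$ |
| One row and one column of a $K\times K$ array | $K+\sqrt{K\kappa}$ | $K+\sqrt\kappa\log K$ | $K+\sqrt\kappa$ |
| Leaders and members work with probabilities $p,p'\le\frac12$ | $Z+\frac1p\sqrt{\frac{\kappa}{Kp'}}$ | $Z+\frac1p\sqrt{\frac\kappa K}$ | $Z+\frac1p\sqrt{\frac\kappa K}$ |

TABLE I: Epochs per digit for equally smooth nodes, up to constants. Here $Z=\sqrt\kappa+(1+\sqrt{\kappa/N})/(pp')$.

Our algorithm uses the negative momentum of [4], the nested snapshots of [10], and the gradient table of [11]. Proximal terms at several time scales appear in [12]. Our lower bound uses the two-party chain of [2] and the random embedding of [3], and its links resemble span programs [13].

### B. Gradient-based FL with Random Participation

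There are $N$ nodes, and node $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The global loss is
$$F=f+\psi,\qquad f=\sum_if_i,\qquad\psi(w)=\tfrac\mu2\|w\|^2.$$
Let $w^*$ be its minimizer and $\Delta(w)=F(w)-F(w^*)$. A weighted average of smooth, $\mu$-strongly convex local losses, as in [1], takes this form after $\psi$ is subtracted from each loss.

*Assumption 1:* Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. We write $L(S)=\sum_{i\in S}L_i$ and $L=\sum_iL_i$, and we assume $\kappa=L/\mu\ge1$.

*Assumption 2:* The sets $A_1,A_2,\dots$ of reporting nodes are i.i.d., and $\pi=\min_i\Pr[i\in A_1]>0$.

Assumption 1 holds throughout. We call a realization of $(A_t)$ a *schedule* and put $U_m=A_1\cup\dots\cup A_m$. The losses are fixed before the schedule is drawn.

A *protocol* runs for $T$ epochs. In epoch $t$, the PS sends an arbitrary message to each node of $A_t$. Each such node makes at most $Q$ adaptive queries for the value and gradient of its own loss, and returns an arbitrary message. Finally, the PS outputs $\hat w$.

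A protocol may be randomized, has unlimited memory, and knows $\mu$, the $L_i$, and the law of the schedule. The numbers $T$ and $Q$ must not depend on $d$. Queries made while a node is absent can be postponed to its next report. Hence local updates, aggregation at a leader, and staleness weights are all covered.

### C. Aggregation Error

For a family $g=(g_1,\dots,g_N)$ of vectors in any Euclidean space, let
$$|g|^2=\sum_i\frac{\|g_i\|^2}{L_i},\qquad r_g(U)=\operatorname{dist}\Big(\sum_ig_i,\ \operatorname{span}\{g_i:i\in U\}\Big).$$

*Definition 1:* The *aggregation error* is $V(m)=\sup_{|g|\le1}\mathbb E\,r_g(U_m)^2$. We put $\rho(m)=\sqrt{V(m)/\mu}$.

*Definition 2:* A *rule* for an interval of epochs is a vector of weights $\omega_i$. It depends only on the reporting sets in that interval and on fresh coins, and $\omega_i=0$ if node $i$ does not report. The rule has *constant* $\sigma^2$ if $\mathbb E\|\sum_i(\omega_i-1)g_i\|^2\le\sigma^2|g|^2$ for all $g$. It is *unbiased* if $\mathbb E\omega_i=1$ for all $i$.

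*Lemma 1:* Under Assumption 2:

1) $V(0)=L$, and $V(m)\ge L(S)\Pr[U_m\cap S=\emptyset]$ for every nonempty $S$.
2) $V(m+m')\le(1-\pi)^{m'}V(m)$.
3) An interval of $m$ epochs has a rule with constant $V(m)$.

*Proof:* 1) Cauchy–Schwarz gives $\|\sum_ig_i\|^2\le L|g|^2$. For the lower bounds, take scalars $g_i=L_i/\sqrt{L(S)}$ on $S$ and zero elsewhere.

2) Obtain $g'$ from $g$ by zeroing the nodes that report in the last $m'$ epochs. Then $r_g(U_{m+m'})\le r_{g'}(U_m)$. The family $g'$ is independent of $U_m$, and $\mathbb E|g'|^2\le(1-\pi)^{m'}|g|^2$.

3) The Gram matrices $\Sigma$ of families with $|g|\le1$ form a compact convex set. The function $\mathbb E(\omega-\mathbf 1)^\top\Sigma(\omega-\mathbf 1)$ is linear in $\Sigma$ and convex in the weights $\omega(U_m)$. Its minimum over the weights is $\mathbb E\,r_g(U_m)^2$. Now apply the minimax theorem. The infimum over the weights is attained because the maximum over $\Sigma$ is coercive in the weights of outcomes with positive probability. ∎

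### D. Problem Formulation

Let $T^*(\varepsilon)$ be the least $T$ for which some protocol guarantees $\mathbb E\Delta(\hat w)\le\varepsilon\Delta(0)$ for every $d$ and all losses satisfying Assumption 1. Define
$$\Gamma=\frac1\pi+\sup_{m\ge0}(m+1)\rho(m),\qquad\Gamma^+=\frac1\pi+\sum_{m\ge0}\rho(m).$$
Below, $c$, $C$ and $\varepsilon_0$ denote positive absolute constants, which we do not optimize.

**Theorem 1:** Under Assumptions 1 and 2:

1) For $\varepsilon\le1/2$, we have $T^*(\varepsilon)\le C\big(\Gamma^+\ln(1/\varepsilon)+\pi^{-1}\ln N\big)$.
2) If $\max_iL_i\le2L/3$ and $\varepsilon\le\varepsilon_0$, then $T^*(\varepsilon)\ge c\,\Gamma\ln(1/\varepsilon)$.
3) $\Gamma\le\Gamma^+\le C\,\Gamma\ln(2\kappa)$.

In particular, if $\max_iL_i\le2L/3$ and $\varepsilon\le\min(\varepsilon_0,1/N)$, then
$$c\,\Gamma\ \le\ \frac{T^*(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ C\,\Gamma\ln(2\kappa).$$

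Some condition on $\max_iL_i$ is needed, since a single node that holds the whole loss can minimize it locally. Parts 1 and 2 are proved in Sections III and IV.

*Proof of part 3:* The first inequality holds because $\rho$ is nonincreasing. Since $\rho(m)\le\min(\sqrt\kappa,\Gamma/(m+1))$, the terms with $m<\lfloor\Gamma\rfloor$ sum to at most $\Gamma(1+\ln\sqrt\kappa)$. Also $\rho(\lfloor\Gamma\rfloor)\le1$, so by Lemma 1 the other terms sum to at most $1/(1-e^{-\pi/2})\le3/\pi$. ∎

## III. MULTI-LEVEL ALGORITHM FOR FL

### A. Unbiased Aggregation

The rule of Lemma 1 may be biased. We first remove its bias without lengthening the interval.

*Lemma 2:* Under Assumption 2, let $\bar V(m)=\sup_{m'\ge m}(m'/m)V(m')$ for $m\ge1$. An interval of $m$ epochs has an unbiased rule with constant $12\bar V(m)$.

*Proof:* Take $\omega$ from Lemma 1 and put $\beta_i=1-\mathbb E\omega_i$. Jensen's inequality with $g_i=L_i\beta_i$ gives $\sum_iL_i\beta_i^2\le V(m)$. Hence $S=\{i:|\beta_i|>1/2\}$ satisfies $L(S)\le4V(m)$.

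Outside $S$, use the weights $\omega_i/(1-\beta_i)$. They are unbiased. Since a variance is at most a second moment, they have constant $4V(m)$ on families supported outside $S$.

Now let $\emptyset\ne S'\subseteq S$ and $h=\Pr[U_m\cap S'\ne\emptyset]$. We claim that
$$L(S')\le8h\bar V(m).\tag{2}$$
This is clear if $h\ge1/2$. Otherwise, put $k=\lfloor1/(2h)\rfloor\ge1/(4h)$. The set $U_{km}$ misses $S'$ with probability at least $1/2$. Lemma 1 gives $L(S')\le2V(km)\le2\bar V(m)/k$, which proves (2).

Inequality (2) is Hall's condition for a fractional matching between the outcomes of $U_m$ and the nodes of $S$. By the max-flow min-cut theorem, we can randomly select at most one node of $U_m\cap S$ so that node $i$ is selected with overall probability $L_i/(8\bar V(m))$. Give the selected node the reciprocal of this probability as its weight, and give the rest of $S$ weight zero. These weights are unbiased and have constant $8\bar V(m)$ on $S$.

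The two parts have disjoint supports, so their constants add by the triangle and Cauchy–Schwarz inequalities. ∎

### B. Multi-Level Federated Learning

To cover re-clustering later, we describe the algorithm under a condition that allows the law to vary over time.

*Assumption 3:* The sets $A_t$ are independent. For each $k\ge0$, every interval of $2^k$ epochs has an unbiased rule with constant $\sigma_k^2$. Each node reports in every interval of $t_0$ epochs with probability at least $7/8$. Finally,
$$\Lambda=t_0+\sqrt\kappa+\sum_{k\ge0}2^k\sigma_k/\sqrt\mu<\infty.$$

**Parameters.** Set
$$a_0=6\sqrt{\kappa+\sigma_0^2/\mu},\qquad a_k=\max\{a_{k-1}/4,\ 6\sigma_k/\sqrt\mu\}.$$
Unrolling the recursion gives $\sum_k2^ka_k=O(\Lambda)$. Let $n=2^{J+1}$ be the least power of two with $n\ge\max\{t_0,64\sum_{k\ge0}2^ka_k\}$. Then $n=O(\Lambda)$. Put $a=\sum_{k=0}^Ja_k$.

**Snapshots.** A *stage* starts from a model $w$ and produces pairs $(x_t,z_t)$ for $0\le t<n$. Level $k\in\{0,\dots,J\}$ divides these steps into blocks of length $2^k$, numbered from zero. During block $b$, its snapshot $(u_k,v_k)$ is the average of $(x_t,z_t)$ over block $b-2$. For $b<2$, the snapshot is $(w,w)$. In particular, $u_J=w$ throughout the stage.

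**Corrections.** Let $k<J$ and $b\ge1$. The points $u_k,v_k,u_{k+1}$ used in block $b$ of level $k$ are known before block $b-1$ starts. During block $b-1$, the PS collects gradients at $u_k$ and $u_{k+1}$. It then applies the rule of that interval to form
$$c_k=\sum_i\omega_i\big(\nabla f_i(u_k)-\nabla f_i(u_{k+1})\big),$$
which it uses throughout block $b$. In block zero, $c_k=0$. All levels collect their reports in the same epochs.

---

**Algorithm 1** Multi-Level Federated Learning (MLFL)

1. For $t_0\lceil\log_8(2N/\varepsilon)\rceil$ epochs, collect $h_i=\nabla f_i(0)$. If some node never reports, return $0$. Otherwise, set $w=0$.
2. Repeat the following stage $\lceil\log_4(3/\varepsilon)\rceil$ times.
   - For $n$ epochs, collect $\nabla f_i(w)$. With the rule of this interval, set $G=\sum_ih_i+\sum_i\omega_i(\nabla f_i(w)-h_i)$. Then set $h_i=\nabla f_i(w)$ for each node that reported.
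   - For $t=0,\dots,n-1$, using one epoch per step:
     - Set $\bar v=\frac1a\sum_{k\le J}a_kv_k$ and $y_t=(\bar v+\sum_{k\le J}a_ku_k)/(1+a)$.
     - With the rule of this epoch, form $c_*=\sum_i\omega_i(\nabla f_i(y_t)-\nabla f_i(u_0))$. Also collect the gradients for the next blocks.
     - Set $G_t=G+c_*+\sum_{k<J}c_k$.
     - Set $z_t=(a\bar v-G_t/\mu)/(1+a)$ and $x_t=(z_t+\sum_{k\le J}a_ku_k)/(1+a)$.
   - Set $w=\frac1n\sum_tx_t$.
3. Return $w$.

---

A reporting node evaluates $O(\log2\Lambda)$ gradients per epoch. In general, the PS needs the individual replies. If the reporting sets of a block are known when it starts, the leaders can apply the weights and forward sums.

### C. Convergence Analysis

**Theorem 2:** Under Assumptions 1 and 3, for $\varepsilon\le1/2$, MLFL achieves $\mathbb E\Delta(\hat w)\le\varepsilon\Delta(0)$ in $O(\Lambda\ln(1/\varepsilon)+t_0\ln N)$ epochs.

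*Proof:* Let $D(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle$. Smoothness and convexity give the standard inequality
$$\sum_i\|\nabla f_i(u)-\nabla f_i(y)\|^2/L_i\le2D(u,y).\tag{3}$$
We also have $\Delta(w)=D(w,w^*)+\psi(w-w^*)$. Define the convex, nonnegative function $\Phi(x,z)=\Delta(x)+\psi(z-w^*)$. We condition on the history before a stage.

*One step.* Drop the index $t$ from $x_t,y_t,z_t$. Write $D_k=D(u_k,y)$ and $e=G_t-\nabla f(y)$, and let $\hat f$ be the linearization of $f$ at $y$. Since $x-y=(z-\bar v)/(1+a)$, smoothness of $f$ and convexity of $\psi$ give
$$(1+a)F(x)\le\hat f(z)+\psi(z)+\sum_ka_k[F(u_k)-D_k]+\frac\kappa{1+a}\psi(z-\bar v).$$
The point $z$ minimizes the quadratic $\langle G_t,\cdot\rangle+\psi+\sum_ka_k\psi(\cdot-v_k)$. The value of this quadratic at $w^*$ exceeds its minimum by $(1+a)\psi(z-w^*)$. Using also $\hat f(w^*)\le f(w^*)$ and $\kappa/(1+a)\le a/4$, we obtain
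$$(1+a)\Phi(x,z)\le\sum_ka_k\big[\Phi(u_k,v_k)-D_k-\psi(z-v_k)\big]+\frac a4\psi(z-\bar v)+\langle e,w^*-z\rangle.\tag{4}$$

*Estimation errors.* Write $e=e_G+e_*+\sum_{k<J}e_k$, where the terms are the errors of $G$, $c_*$ and $c_k$.

The error $e_k$ has mean zero given the history before its reports were collected, and $v_k$ is determined by that history. Therefore
$$\mathbb E\langle e_k,w^*-z\rangle=\mathbb E\langle e_k,v_k-z\rangle\le\mathbb E\Big[\frac{\|e_k\|^2}{\mu a_k}+\frac{a_k}2\psi(z-v_k)\Big].$$
Inequality (3) holds for every $y$, including one that depends on $e_k$. It gives $\mathbb E\|e_k\|^2\le4\sigma_k^2\,\mathbb E[D_k+D_{k+1}]$. By the choice of $a_k$ and $a_{k+1}$,
$$\frac{\mathbb E\|e_k\|^2}{\mu a_k}\le\mathbb E\Big[\frac{a_k}9D_k+\frac{4a_{k+1}}9D_{k+1}\Big].$$

The same argument with center $\bar v$ and $\mathbb E\|e_*\|^2\le2\sigma_0^2\mathbb ED_0$ yields
$$\mathbb E\langle e_*,w^*-z\rangle\le\mathbb E\Big[\frac{2\|e_*\|^2}{\mu a}+\frac a4\psi(z-\bar v)\Big]\le\mathbb E\Big[\frac{a_0}9D_0+\frac a4\psi(z-\bar v)\Big].$$
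Finally, $\langle e_G,w^*-z\rangle\le\|e_G\|^2/(2\mu)+\psi(z-w^*)$. None of these bounds requires different levels to be independent.

Insert them into (4) and use $a\psi(z-\bar v)\le\sum_ka_k\psi(z-v_k)$. The result is
$$\mathbb E[\Delta(x_t)+a\Phi(x_t,z_t)]\le\sum_ka_k\mathbb E\Phi(u_k,v_k)+\frac{\mathbb E\|e_G\|^2}{2\mu}.\tag{5}$$

*One stage.* By Jensen's inequality, the sum of $\Phi(u_k,v_k)$ over all steps is at most $2^{k+1}\Phi(w,w)+\sum_t\Phi(x_t,z_t)$. Also $\Phi(w,w)\le2\Delta(w)$. Summing (5), we find that the next model $w^+$ satisfies
$$\mathbb E\Delta(w^+)\le\Delta(w)/16+\mathbb E\|e_G\|^2/(2\mu).$$

Let $Y=\sum_i\|h_i-\nabla f_i(w^*)\|^2/(2L_i)$ at the start of the stage, and let $Y^+$ be its next value. By (3), $\mathbb E\|e_G\|^2\le4\sigma_{J+1}^2(Y+\Delta(w))$. The choice of $n$ gives $a_{J+1}\le1/64$, so $\mathbb E\|e_G\|^2/(2\mu)\le(Y+\Delta(w))/100$.

Each $h_i$ is refreshed with probability at least $7/8$, so $\mathbb EY^+\le Y/8+\Delta(w)$. Hence
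$$\mathbb E[\Delta(w^+)+Y^+/8]\le\tfrac14[\Delta(w)+Y/8].$$
Initially $Y\le\Delta(0)$. After a successful start-up, the expected final error is thus at most $\varepsilon\Delta(0)/2$. The start-up fails with probability at most $\varepsilon/2$, and the error is then $\Delta(0)$. ∎

*Proof of Theorem 1, part 1:* Take $t_0=\lceil3/\pi\rceil$. By Lemma 2, we may take $\sigma_k^2=24\sup_{j\ge k}2^{j-k}V(2^j)$. Then
$$\sum_k\frac{2^k\sigma_k}{\sqrt\mu}\le5\sum_j\sum_{k\le j}2^{(j+k)/2}\rho(2^j)\le C\sum_j2^j\rho(2^j)\le2C\sum_{m\ge1}\rho(m).$$
Since $\rho(0)=\sqrt\kappa$, we have $\Lambda=O(\Gamma^+)$. ∎

## IV. LOWER BOUND FOR ARBITRARY PROTOCOLS

We now turn any family whose sum is hard to estimate into a loss that is hard to minimize.

Fix $g$ with $|g|\le1$ and a level $\theta\in[\mu,L]$. For an interval $I$ of epochs, let $U(I)$ be the set of nodes that report in $I$ *before its last epoch*. Call $I$ *short* if $U(I)=\emptyset$ or $r_g(U(I))^2\ge\theta$.

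**Theorem 3:** Suppose $\max_iL_i\le2L/3$. Fix $g$, $\theta$, an integer $M\ge1$, and a protocol with $T$ epochs. There is a random instance, independent of the schedule, with the following property. For every schedule whose first $T$ epochs split into at most $M$ short intervals, with probability at least $1/2$,
$$\Delta(\hat w)/\Delta(0)\ge\tfrac1{16}\exp\big(-2500M\sqrt{\mu/\theta}\big).$$

The proof occupies Sections IV-A to IV-C.

### A. A Chain of Tensor Products

**Two groups.** Partition the nodes into $\mathcal G_0$ and $\mathcal G_1$, each of total smoothness at least $L/3$. One group can be a single node with $L_i\ge L/3$, if there is one. Otherwise, it can be filled greedily.

Let $\tilde g_i=g_i$ if $\|g_i\|\le2L_i/\sqrt\theta$, and $\tilde g_i=0$ otherwise. Since $|g|\le1$, the removed vectors have total norm at most $\sqrt\theta/2$. For a group $\mathcal G$ and $i\in\mathcal G$, define
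$$p_i=\frac{L_i}{L(\mathcal G)},\qquad s_{\mathcal G}=\sum_{i\in\mathcal G}\tilde g_i,\qquad b_i=\Big(1,\ \frac4{\sqrt\theta}\Big(\frac{\tilde g_i}{p_i}-s_{\mathcal G}\Big)\Big).$$
Let $E$ be the Euclidean space containing the $b_i$, and let $\mathbf e=(1,0)\in E$. Put $\lambda=L(\mathcal G)/\theta\ge1/3$. Within each group,
$$\langle b_i,\mathbf e\rangle=1,\qquad\sum_ip_ib_i=\mathbf e,\qquad\sum_ip_i\|b_i\|^2\le19\lambda,\qquad\|b_i\|\le19\lambda.\tag{6}$$

*Lemma 3:* If $I$ is short, then for at least one group $\mathcal G$,
$$\operatorname{dist}^2\big(\mathbf e,\operatorname{span}\{b_i:i\in U(I)\cap\mathcal G\}\big)\ge1/2.$$

*Proof:* This is clear if $U(I)=\emptyset$. Otherwise, $r_{\tilde g}(U(I))\ge\sqrt\theta/2$. By the triangle inequality, some $s_{\mathcal G}$ is at distance at least $\sqrt\theta/4$ from the span of $\{\tilde g_i:i\in U(I)\cap\mathcal G\}$. If a combination of the corresponding $b_i$ has first coordinate $\xi$, its second component therefore has norm at least $|\xi|$. Its squared distance from $\mathbf e$ is at least $(1-\xi)^2+\xi^2\ge1/2$. ∎

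**The chain.** Within each group, add a common nonnegative number to the $\|b_i\|^2$ to obtain numbers $\gamma_i$ with $\sum_ip_i\gamma_i=19\lambda$. By (6), $1\le\sqrt{\gamma_i}\le27\lambda$. Define $\eta$, $q\in(0,1)$, $\zeta$ and $\alpha_i$ by
$$\eta=\frac{\sqrt{\mu\theta}}{270},\qquad\frac1q-q=\frac\mu\eta+\frac{190\eta}\theta,\qquad\zeta=\eta\Big(q+\frac{190\eta}\theta\Big),\qquad\alpha_i=q+\frac{10\eta\gamma_i}{L(\mathcal G)}.$$
Then $\mu+\zeta=\eta/q$, $\zeta\le2\eta$, and $\alpha_i\le2\sqrt{\gamma_i}$. Since $2\ln(1/q)\le1/q-q$ and $190\eta^2/\theta\le\mu$, we also have
$$q^2\ge\exp\big(-271\sqrt{\mu/\theta}\big),\qquad\frac\mu{1-q^2}\ge\frac\eta{2q}.\tag{7}$$

Choose $\ell\ge9M$ with $q^{2(\ell-9M+1)}\le1/2$. Let $X=\bigoplus_{j=0}^\ell E^{\otimes j}$, with blocks $x_0\in\mathbb R,x_1,\dots,x_\ell$. Write $x_j\cdot b$ for the contraction of the last factor of $x_j$ with $b$.

For $1\le j\le\ell$, each node $i\in\mathcal G_{j\bmod2}$ holds the link term
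$$\frac{L_i}{20\gamma_i}\|x_j\cdot b_i-\alpha_ix_{j-1}\|^2.$$
Each node $i\in\mathcal G_{(\ell+1)\bmod2}$ also holds $\frac12p_i\zeta\|x_\ell\|^2$.

Let $H_i$ be the Hessian of the terms of node $i$. These terms involve disjoint blocks, and $\|b_i\|^2+\alpha_i^2\le5\gamma_i$. Hence $0\preceq H_i\preceq(L_i/2)\mathrm{Id}$. Define
$$F^0(x)=\tfrac12\sum_i\langle x,H_ix\rangle-(\eta/q)x_0+\psi(x).$$

The minimizer of $F^0$ is $x_j^*=q^j\mathbf e^{\otimes j}$. Indeed, at this point (6) shows that link $j$ contributes $-(\eta/q)x_j^*$ to the gradient in block $j$, and $\zeta x_{j-1}^*$ in block $j-1$. The linear term and the end term supply the missing contributions at the two ends. Every block of the gradient thus equals $(\mu+\zeta-\eta/q)x_j^*=0$. The initial gap is $\Delta^0=\eta/(2q)$.

### B. Progress along the Chain

A word $(i_1,\dots,i_j)$ with $j\le\ell$ is *$t$-admissible* if there are epochs $t_1<\dots<t_j\le t$ with $i_h\in A_{t_h}\cap\mathcal G_{h\bmod2}$ for all $h$. Let $R_t\subseteq X$ be spanned by the tensors $b_{i_1}\otimes\dots\otimes b_{i_j}$ of these words. The empty word contributes block zero.

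For $i\in A_t$, let $R_{t,i}$ be spanned by $R_{t-1}$ and by the tensors of all $(t-1)$-admissible words extended by the letter $i$, whenever $i$ holds the next link. Then $R_{t-1}\subseteq R_{t,i}\subseteq R_t$.

The space $R_{t,i}$ is invariant under $H_i$. To see this, let $x\in R_{t,i}$, and suppose $i$ holds link $j$. Both $x_{j-1}$ and $x_j\cdot b_i$ lie in $R_{t-1}$, and hence so does $y=x_j\cdot b_i-\alpha_ix_{j-1}$. The gradient of the link is a combination of $y$ and $y\otimes b_i$, which lie in $R_{t,i}$. The end term only rescales a block.

*Lemma 4:* If the first $T$ epochs split into at most $M$ short intervals, then
$$\tfrac\mu2\operatorname{dist}^2(x^*,R_T)\ge q^{18M}\Delta^0/8.$$

*Proof:* Let the intervals be $I_1,\dots,I_{M'}$, and fix $9M\le j\le\ell$. We expand $\mathbf e^{\otimes j}$ one factor at a time. Each branch of the expansion carries a counter $k$, which is initially $1$.

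At position $h$, if $k\le M'$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{b_i:i\in U(I_k)\cap\mathcal G_{h\bmod2}\}$. Split the factor into $\Pi\mathbf e$ and $\mathbf e-\Pi\mathbf e$, and increase the counter on the second branch. Once $k=M'+1$, leave the remaining factors unsplit.

Two different branches are orthogonal, because their factors are orthogonal at the first position where they differ. Their squared norms are therefore the probabilities of a random process. By Lemma 3, an unfinished counter increases within any two positions with probability at least $1/2$. It reaches $M'+1$ after at most $4M$ positions in expectation. Call a branch *complete* if this happens within $8M$ positions. By Markov's inequality, the complete branches have total squared norm at least $1/2$.

We claim that every complete branch is orthogonal to $R_T$. Suppose that a branch is not orthogonal to the tensor of a $T$-admissible word with epochs $t_1<\dots<t_j$. We show by induction that if the counter is $k$ on arrival at position $h$, then $t_h\ge\min I_k$. Here $\min I_{M'+1}$ means $T+1$.

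The statement holds for $h=1$, and it persists when the counter does not change. If the counter increases at position $h$, then $\langle b_{i_h},\mathbf e-\Pi\mathbf e\rangle\ne0$, so $i_h\notin U(I_k)$. Hence $t_h\ge\max I_k$ and $t_{h+1}\ge\min I_{k+1}$. For a complete branch, the induction gives $t_j>T$, a contradiction.

Thus $\operatorname{dist}^2(\mathbf e^{\otimes j},R_T)\ge1/2$. Summing over the blocks and using (7),
$$\tfrac\mu2\operatorname{dist}^2(x^*,R_T)\ge\frac\mu4\sum_{j=9M}^\ell q^{2j}\ge\frac{\mu q^{18M}}{8(1-q^2)}\ge\frac{q^{18M}\Delta^0}8.\qquad∎$$

### C. Extension to Arbitrary Protocols

A general protocol need not query inside $R_{t,i}$. The usual remedy flattens the loss in each unexplored coordinate [3], but our subspaces are not coordinate subspaces. We instead flatten it around all of them at once.

**Flattening.** Put $B_i=[H_i(\mathrm{Id}-H_i/L_i)^{-1}]^{1/2}$, so that $B_i^2\preceq L_i\mathrm{Id}$. Let $\mathcal R_i$ consist of $X$ and all intersections of the spaces $R_{t,i}$, over all $t\le T$ and *all* schedules. This family is finite. For $R\in\mathcal R_i$, the projection $\Pi_R$ commutes with $B_i$. By finiteness, there is $C_0\ge1$ such that
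$$\operatorname{dist}^2(y,R\cap R')\le C_0\big[\operatorname{dist}^2(y,R)+\operatorname{dist}^2(y,R')\big]$$
for all $i$, all $y\in X$, and all $R,R'\in\mathcal R_i$. For $0<\delta<1/(3C_0)$, define the convex function
$$\phi_i(x)=\max_{R'\in\mathcal R_i}\Big\{\tfrac12\|\Pi_{R'}B_ix\|^2+\delta^{1+\dim R'}\Big\}.$$
It lies between $\frac12\|B_ix\|^2$ and $\frac12\|B_ix\|^2+\delta$. For $R\in\mathcal R_i$, let $\phi_i^R$ be the same maximum restricted to $R'\subseteq R$. This function depends only on $\Pi_Rx$. Choose $\delta'>0$ with $L\delta'^2\le\delta^{1+\dim X}$.

*Lemma 5:* If $\operatorname{dist}(x,R)\le\delta'$, then $\phi_i(x)=\phi_i^R(x)$.

*Proof:* Put $y=B_ix$, so that $\operatorname{dist}^2(y,R)\le\delta^{1+\dim X}$. Suppose the maximum is attained at some $R'\not\subseteq R$ of dimension $k$. Comparison with $X$ gives $\operatorname{dist}^2(y,R')\le2\delta^{1+k}$. The space $R\cap R'$ has dimension below $k$, so its term is at least
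$$\tfrac12\|y\|^2-\tfrac32C_0\delta^{1+k}+\delta^k>\tfrac12\|y\|^2+\delta^{1+k}.$$
This exceeds the term of $R'$, a contradiction. ∎

**Embedding.** Let $O:X\to\mathbb R^d$ be a uniformly random linear isometry. Define
$$\tilde\phi_i(z)=\max\{\phi_i(O^\top z),\ L_i(\|z\|^2-\|x^*\|^2)\},\qquad f_i(w)=\min_z\Big\{\tilde\phi_i(z)+\tfrac{L_i}2\|z-w\|^2\Big\}.$$
Add the linear term $-(\eta/q)(O^\top w)_0$ to the loss of one node. As a Moreau envelope, each $f_i$ is convex and $L_i$-smooth.

The corresponding envelope of $\frac12\|B_ix\|^2$ is $\frac12\langle x,H_ix\rangle$, and its proximal map does not increase norms. Extend $F^0$ to $\mathbb R^d$ through $O^\top$, with $\psi$ acting on all of $\mathbb R^d$. Then
$$F\ge F^0\ \text{everywhere},\qquad F\le F^0+N\delta\ \text{at }0\text{ and at }Ox^*.\tag{8}$$

Define $\tilde\phi_i^R$ and $f_i^R$ in the same way from $\phi_i^R$. They depend on $O$ only through its restriction to $R$. There is a radius $r_0$, independent of $d$, beyond which the second term of the maximum dominates in all these functions.

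Let $w_\perp$ be the component of $w$ orthogonal to $OR$. We claim that $f_i$ and $f_i^R$ have the same value and gradient at $w$ whenever
$$\|O^\top w_\perp\|\le\min\{\delta'/(2r_0),\,1/2\}\,\|w_\perp\|.\tag{9}$$
Let $z$ be the minimizer that defines $f_i^R(w)$. By uniqueness, $z$ is fixed by the reflection that fixes $OR+\operatorname{span}(w)$ and negates its complement. So $z_\perp$ is a multiple of $w_\perp$. By (9), either $\|z\|>r_0$ or $\operatorname{dist}(O^\top z,R)\le\delta'/2$.

In both cases $\tilde\phi_i=\tilde\phi_i^R$ near $z$, by Lemma 5 in the second case. By convexity, $z$ is also the minimizer that defines $f_i(w)$. The values agree, and both envelopes have gradient $L_i(w-z)$. This proves the claim.

*Proof of Theorem 3:* Fix the schedule and the coins. Consider an ideal run in which node $i$ receives its answers in epoch $t$ from $f_i^R$, with $R=R_{t,i}$. Each of these queries is determined by the restriction of $O$ to $R$. Given that restriction, the rest of $O$ is a uniform isometry into $(OR)^\perp$. The conditional expectation of $\|O^\top w_\perp\|^2$ is therefore at most
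$$\frac{\dim X}{d-\dim X}\,\|w_\perp\|^2.$$
The same holds for the output, with $R=R_T$.

There are at most $TNQ+1$ such points. For large $d$, Markov's inequality and a union bound show that all of them satisfy (9) with probability at least $1/2$. On this event, the true run equals the ideal run.

Moreover, by (9) the cosine between $\hat w_\perp$ and $O(x^*-\Pi_{R_T}x^*)$ is at most $1/2$. Hence $\|\hat w-Ox^*\|^2\ge\frac34\operatorname{dist}^2(x^*,R_T)$. Strong convexity, Lemma 4 and (8) give
$$\Delta(\hat w)\ge\tfrac3{32}q^{18M}\Delta^0-N\delta,\qquad|\Delta(0)-\Delta^0|\le N\delta.$$
Choose $\delta$ small enough, and then $d$ large enough. The theorem follows from (7). ∎

### D. From Short Intervals to Aggregation Error

Suppose that for some $h\ge1$, with probability at least $1/2$, the schedule splits into at most $2T/h+2$ short intervals. By Theorem 3, accuracy $\varepsilon$ requires $\varepsilon\ge\frac1{64}\exp(-5000(T/h+1)\sqrt{\mu/\theta})$. Since $\theta\ge\mu$, this gives
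$$T\ge c\,h\sqrt{\theta/\mu}\,\ln(1/\varepsilon)\qquad\text{for }\varepsilon\le\varepsilon_0.\tag{10}$$

*Proof of Theorem 1, part 2:* Let $h=h(g,\theta)$ be the least $m\ge1$ with $\Pr[r_g(U_m)^2\ge\theta]<1/2$. Cut the schedule greedily, ending each interval as soon as the set $U$ of nodes that have reported in it satisfies $r_g(U)^2<\theta$.

These intervals and their initial segments are short. Their lengths are independent, and each is at least $h$ with probability at least $1/2$. So the first $2\lceil T/h\rceil$ intervals cover $T$ epochs with probability at least $1/2$. By (10),
$$T^*(\varepsilon)\ge c\,\Gamma_0\ln(1/\varepsilon),\qquad\Gamma_0=\sup_{|g|\le1,\ \mu\le\theta\le L}h(g,\theta)\sqrt{\theta/\mu}\ \ge1.$$

We next compare $\Gamma_0$ with $\Gamma$. By independence and the monotonicity of $r_g$, for $\mu\le\theta\le L$,
$$\Pr[r_g(U_m)^2\ge\theta]\le2^{-\lfloor m/h\rfloor}\le2\cdot2^{-(m+1)\sqrt{\theta/\mu}/\Gamma_0}.$$
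Since $r_g^2\le L$, integration over $\theta$ gives $V(m)\le\mu+9\mu\Gamma_0^2/(m+1)^2$.

Put $m_0=\lfloor\Gamma_0\rfloor$. Then $(m+1)\rho(m)\le5\Gamma_0$ for $m\le m_0$, and $\rho(m_0)\le4$. For $m>m_0$, Lemma 1 gives
$$(m+1)\rho(m)\le4(m+1)e^{-\pi(m-m_0)/2}\le8\Gamma_0+3/\pi.$$
Thus $\Gamma\le8\Gamma_0+4/\pi$, which finishes the proof if $\pi>1/2$.

If $\pi\le1/2$, take $d=1$. Give the rarest node the loss $\pm\mu w$ with a random sign, and give the other nodes zero. With probability $(1-\pi)^T\ge4^{-\pi T}$, that node never reports. The conditional expected error is then at least $\Delta(0)$. Hence
$$T^*(\varepsilon)\ge\pi^{-1}\log_4(1/\varepsilon).\tag{11}$$
Together with the bound in terms of $\Gamma_0$, this proves part 2. ∎

## V. PERFORMANCE EVALUATION

We evaluate the bounds analytically in three scenarios. Throughout, $N\ge2$, $L_i=L/N$, and $\varepsilon\le\min(\varepsilon_0,1/N)$.

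Write $h_S=\Pr[A_1\cap S\ne\emptyset]$. Lemma 1 with $m=\lfloor1/(2h_S)\rfloor$, together with $h_S\ge\pi$, gives
$$\Gamma\ge\tfrac13\Gamma_{\rm hit},\qquad\Gamma_{\rm hit}=\max_{S\ne\emptyset}\frac{1+\sqrt{L(S)/\mu}}{h_S}.\tag{12}$$

### A. Failures of Leaders and Members

Divide the nodes into $K$ equal clusters. In each epoch, each leader's uplink works with probability $p$ and each node works with probability $p'$, all independently. A node reports if both it and its cluster's uplink work.

*Corollary 1:* In this scenario,
$$T^*(\varepsilon)=\Theta\Big(\Big(\sqrt\kappa+\frac1p\sqrt{\frac\kappa K}+\frac{1+\sqrt{\kappa/N}}{pp'}\Big)\ln\frac1\varepsilon\Big).$$

*Proof:* For the lower bound, apply (12) to all nodes, to one cluster, and to one node.

For the upper bound, let $n_k$ count the epochs, out of $m$, in which uplink $k$ works. Put $P_m=1-(1-p)^m$. Give each reporting node of cluster $k$ the weight $[P_m(1-(1-p')^{n_k})]^{-1}$. This rule is unbiased. Decomposing its variance by conditioning on the uplinks gives
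$$V(m)\le\frac LK\cdot\frac{1-P_m}{P_m}+\frac L{Np'P_m^2}\,\mathbb E\Big[\frac{\mathbf 1\{n_k\ge1\}}{n_k}\Big]\le\frac L{K(e^{pm}-1)}+\frac{CL}{Npp'm}.$$
Here we used that the expectation is at most $\min(P_m,2/(pm))$. By Lemma 1, $\rho(2m)\le e^{-pp'm/2}\rho(m)$. Summing over $m$ and comparing with integrals gives the stated bound on $\Gamma^+$. ∎

### B. The Re-clustering Period

Arrange $N=K^2$ nodes in a square array. The clusters are the rows for $P$ epochs, then the columns for $P$ epochs, and so on. In each epoch, one uniformly random cluster reports, independently of the past.

*Corollary 2:* With $P'=\min(P,K)$,
$$c\big(K+\sqrt{P'\kappa}\big)\le\frac{T^*(\varepsilon)}{\ln(1/\varepsilon)}\le C\big(K+\sqrt{P'\kappa}+\sqrt\kappa\ln K\big).$$

*Proof:* Consider an interval with $m_1\ge1$ row epochs. Let $\xi_a$ be the indicator that row $a$ reports as a cluster, divided by its probability. These variables are exchangeable and negatively correlated, so
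$$\|\operatorname{Cov}\xi\|\le2\operatorname{Var}\xi_a\le2/(e^{m_1/K}-1).$$
Define $\xi'_b$ for the columns in the same way.

In an interval of length $m$, the more frequent type alone gives an unbiased rule with constant $2L/(K(e^{m/(2K)}-1))$. If $m\ge2P$, each type occurs at least $m/4$ times. We then use the inclusion–exclusion weights
$$\omega_{ab}=1-(1-\xi_a)(1-\xi'_b).$$
They are unbiased and vanish at nodes that did not report. Their covariance is $\operatorname{Cov}\xi\otimes\operatorname{Cov}\xi'$, so the rule has constant $4L/(K^2(e^{m/(4K)}-1)^2)$.

In $\sum_k2^k\sigma_k$, the lengths below $2P$ contribute $O(\sqrt{LP'})$, and the others contribute $O(\sqrt L\ln K)$. Theorem 2 with $t_0=3K$ gives the upper bound.

The argument for (11) gives the lower bound $cK$. For the other term, let $h=\lceil P'/2\rceil$ and
$$g_{ab}=\frac{\sqrt{L/3}}N\,(1,e_a,e_b),$$
where $e_a,e_b$ are standard basis vectors of $\mathbb R^K$. Then $|g|=1$.

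Suppose $U$ is the union of a set $S$ of at most $h-1$ rows. The vector $(1,-\mathbf 1_S,0)$ is orthogonal to every $g_i$ with $i\in U$. Testing the sum against it gives $r_g(U)^2\ge\theta:=L/(12h)$. The same holds for columns.

Cutting each period into pieces of length at most $h$ thus yields at most $2T/h+1$ short intervals. If $\theta\ge\mu$, (10) gives the lower bound $c\sqrt{P'\kappa}$. Otherwise, $\sqrt{P'\kappa}=O(K)$. ∎

The periods considered in [1] are multiples of $K$. In the present model, all such periods need as many epochs as one fixed clustering, up to constants. Faster switching gives a polynomial gain. For $\kappa=K^2$, the choice $P=1$ lowers the epochs per digit from $\Theta(K^{3/2})$ to $O(K\log K)$.

The first row of Table I is the case $P=\infty$. The second follows from the same product weights and Theorem 1.

### C. Reaching Every Set of Nodes Is Not Enough

In Corollary 1, the simple quantity $\Gamma_{\rm hit}$ gives the correct rate. This is false in general.

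*Corollary 3:* For $\kappa=h^2$ with an integer $h\ge2$, there is an i.i.d. participation law with $\Gamma_{\rm hit}\le6\sqrt\kappa$ and $T^*(\varepsilon)\ge c\,\kappa^{3/4}\ln(1/\varepsilon)$.

*Proof:* The nodes are the strings in $\{1,\dots,2h^2\}^7$, with coordinates indexed by the points of the Fano plane. A *cluster* is obtained by choosing one of the seven lines and fixing the values of its three coordinates. In each epoch, all nodes report with probability $1/(4h)$. Otherwise, one uniformly random cluster reports.

Let $S$ have density $s$, and let $s_1,\dots,s_7$ be the densities of its projections onto the lines. Each coordinate lies on three lines, so Shearer's inequality [14] gives $s^3\le\prod_js_j$. The average of the $s_j$ is therefore at least $s^{3/7}\ge\sqrt s$. Hence $h_S\ge\max\{1/(4h),\sqrt s/2\}$, and $\Gamma_{\rm hit}\le6h$.

Any two lines share a point, so two random clusters intersect with probability at most $1/(2h^2)$. With probability at least $1/2$, the first $h$ reporting sets are thus pairwise disjoint clusters.

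Let $g_i=\frac{\sqrt{L/8}}N(1,\chi_i)$, where $\chi_i$ is the indicator vector of the seven clusters containing $i$. Then $|g|=1$. On the event above, let $\chi$ indicate the $h$ reporting clusters. The vector $(1,-\chi)$ is orthogonal to every reported $g_i$. Its inner product with $\sum_ig_i$ is at least $\frac12\sqrt{L/8}$.

It follows that $V(h)\ge L/(64(h+1))$ and $\Gamma\ge\kappa^{3/4}/8$. Now apply Theorem 1. ∎

## VI. CONCLUSION

We have determined the number of global aggregations needed for smooth, strongly convex FL under every i.i.d. participation law, up to a factor $O(\log2\kappa)$. The result holds at high accuracy, in unrestricted dimension, and when no node dominates the smoothness. Under these conditions, comparing cluster structures by epoch count reduces to comparing their aggregation errors and smallest reporting probabilities.

Several questions remain open. We do not know whether the logarithmic gap can be closed. Our algorithm uses exact gradients and a known law, and its weights, although explicit in Corollaries 1 and 2, may be expensive to compute in general. Failures that persist over many epochs lie outside Theorem 1.
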